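# Local Maxima of Transcendentally Regularized Gaussian Mixtures: Exact Thresholds and Frozen Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Transcendental regularization (TAMD) adds logarithmic barriers on the Hellinger affinities and the weights to a mixture likelihood. For Gaussian components the penalized objective is still unbounded, so any nondegenerate maximizer is only local. We ask which clusterings these local maxima produce when $K$ components are fitted to $n$ observations in high dimension $d$.

For data from a homoscedastic Gaussian mixture with any fixed separation, the following hold with high probability. If $n<K(d+1)$, there is no local maximum at all. At $n=K(d+1)$, almost every partition into blocks of at least $d+1$ points becomes the clustering of a local maximum. This persists up to $n\sim Kd^2/(16\log d)$, and below that sharp threshold a generalized EM algorithm started from a random partition never changes a label. The number of locally optimal clusterings is $K^{n-o(n)}$ for $K(d+1)\le n\ll d^2$ and at most $e^{o(n)}$ for $n\gg d^2$.

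The results hold for every vanishing barrier schedule and for the ordinary likelihood. A deterministic version shows that at $d=200$, $n=300$, the size of a reported TAMD stress test, no data set admits a local maximum with two or three components at the default barrier strength.

## 1 Introduction

The likelihood of a Gaussian mixture with unrestricted covariances is unbounded (Day, 1969), so fitting such a model means searching for a good local maximum. Fokoué (2026) proposed to stabilize this search with the barrier $-\sum_{k<l}\log(1-\mathsf A_{kl})$, where $\mathsf A_{kl}$ is the Hellinger affinity of two components. In high dimension that paper reports that collapse is prevented, while accuracy stays near chance. It attributes the poor accuracy to a mismatch between density estimation and classification.

The barrier diverges when two components coincide, but it stays bounded when one of them shrinks to a point. It is therefore unclear whether it leaves an ascent algorithm any maximum to converge to. We ask: **which partitions of the sample are the clusterings of local maxima of the TAMD objective?**

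We give four results.

1. For arbitrary data, every component of a local maximum holds majority responsibility for at least $d-O(\sqrt n)$ observations. The barrier strength enters this bound only through its logarithm.
2. For Gaussian mixture data the exact number is $d+1$. Local maxima first appear at $n=K(d+1)$.
3. From there up to $Kd^2/(16\log d)$, almost every partition that meets this size constraint comes from a local maximum and traps EM. The constant $16$ is sharp for the trapping.
4. For $d\ll n\ll d^2$, every partition with blocks of linear size is within $o(n)$ relabelings of a locally optimal one. The order $d^2$ is sharp.

**Two failure mechanisms.** The first two results show that the barrier cannot supply a missing maximum. The last two give a cause of chance-level accuracy that also operates when the model is correctly specified: in the range of the third result, the algorithm returns its random initial partition.

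Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorems, Section 5 applies them to the stress test, and Sections 6 and 7 discuss their scope. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Likelihood-based inference and EM

In fixed dimension a consistent local maximizer exists for large $n$ (Redner and Walker, 1984). Spurious local maximizers are well documented (McLachlan and Peel, 2000), and Améndola, Drton and Sturmfels (2016) construct univariate samples with arbitrarily many critical points. Jin et al. (2016) and Chen et al. (2020) study spurious optima of the population likelihood for location mixtures. Our maxima are finite-sample effects that occur for typical data.

### 2.2 Penalized and constrained approaches

Variance constraints (Hathaway, 1985) and penalties that diverge at singular covariances (Chen and Tan, 2009) bound the objective. Repulsive priors (Petralia, Rao and Dunson, 2012) act on pairs of components, as the TAMD barrier does.

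With hard assignments, a cluster obviously needs $d+1$ points to have a nonsingular covariance. This argument fails for the mixture likelihood. All responsibilities are positive, so for data in general position every weighted covariance is nonsingular once $n>d$. Our lower bounds come instead from second-order optimality.

### 2.3 Frozen clustering algorithms

The closest work is that of Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) on Lloyd's $k$-means algorithm. The latter prove, for two clusters, high noise and $d\gtrsim n^3$, that all approximately balanced partitions are fixed points. They identify the mechanism as the influence of each observation on its own cluster's fit, and the same mechanism drives our Theorems 3 and 4. With estimated covariances it persists into the opposite regime $n\gg d$, and we locate both of its ends.

**Summary.** We know of no earlier result that gives the existence threshold, or the asymptotic number of locally optimal clusterings, for the full-covariance mixture likelihood, with or without a barrier.

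## 3 Definition of the Problem

### 3.1 Model and notation

Let $x_1,\dots,x_n\in\mathbb R^d$ and $K\ge2$. A parameter $\theta$ consists of weights $\pi_k>0$ summing to one and Gaussian densities $f_k=\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. Put
$$
r_{ik}(\theta)=\frac{\pi_kf_k(x_i)}{\sum_l\pi_lf_l(x_i)},\qquad N_k=\sum_ir_{ik},\qquad n_k=\#\{i:r_{ik}>\tfrac12\}.
$$
The *clustering* of $\theta$ is the labeling $i\mapsto\arg\max_kr_{ik}$, with ties going to the smallest index.

### 3.2 Transcendental penalty and objective

With $\mathsf A_{kl}=\int\sqrt{f_kf_l}$, define
$$
J(\theta)=\sum_i\log\sum_k\pi_kf_k(x_i)+\alpha\sum_k\log\pi_k+\beta\sum_{k<l}\log(1-\mathsf A_{kl}).
$$
This is $n$ times the TAMD objective, with $\beta=n\lambda_n\ge 0$, $\alpha=\lambda_{\rm wt}\beta$, and without the optional scale regularizer. The case $\beta=0$ is the ordinary likelihood.

Take $\mu_1=x_1$ and $\Sigma_1=\epsilon I$, and keep the other components fixed and distinct. As $\epsilon\to0$, we have $\mathsf A_{1l}\to0$ and $J\to\infty$. Thus $J$ has no global maximum.

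Let $\mathcal L$ be the set of clusterings of local maxima of $J$. Let $\mathcal A$ be the set of *admissible* labelings, meaning those that use each label at least $d+1$ times.

### 3.3 Algorithmic scheme

For any matrix $r$ whose rows are probability vectors, the free energy (Neal and Hinton, 1998) is
$$
F(\theta,r)=\sum_{i,k}r_{ik}\log\frac{\pi_kf_k(x_i)}{r_{ik}}+\alpha\sum_k\log\pi_k+\beta\sum_{k<l}\log(1-\mathsf A_{kl}).
$$
It is strictly concave in $r$, with maximum $J(\theta)$ at $r(\theta)$. Hence the local maxima of $F$ are exactly the pairs $(\theta,r(\theta))$ for which $\theta$ is a local maximum of $J$.

A *generalized EM sequence* satisfies $F(\theta^{(t+1)},r(\theta^{(t)}))\ge J(\theta^{(t)})$. We identify a labeling $\sigma$ with its $0/1$ matrix. For $\sigma\in\mathcal A$, the initializer $\hat\theta_\sigma$ consists of the Gaussian maximum likelihood fits $\hat f_k$ to the blocks and the weights $\hat\pi_k=(N_k+\alpha)/(n+K\alpha)$, where $N_k$ is now the block size.

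**Assumption 1.**

(i) *(Regime)* $d\to\infty$, $n=n(d)$, and $K$ is fixed.

(ii) *(Data)* The $x_i\sim\mathcal N(\nu_i,\Sigma_0)$ are independent, with $\Sigma_0\succ0$. The means lie in an affine subspace of dimension $s$ and have pairwise Mahalanobis distances at most $\Delta$, where $s$ and $\Delta$ are fixed.

(iii) *(Tuning)* $\lambda_n\to0$ and $\lambda_{\rm wt}\ge0$ is fixed.

Conditionally on the true labels, (ii) covers every homoscedastic Gaussian mixture of fixed order and fixed separation, however large. "With high probability" (w.h.p.) means with probability tending to one.

## 4 Main theoretical results

**Theorem 1 (Occupancy for arbitrary data).** Let the data and $\alpha,\beta\ge0$ be arbitrary, and suppose $d>6\sqrt{2n}+9K+17$. At a local maximum of $J$, every component has $N_k>1/9$. If $v=d-n_k-K+1$ is positive, then
$$
v\le\sqrt{8(n-n_k)}+2K+2\sqrt{vL_k},\qquad L_k=\log\Big(1+\frac{(K-1)\beta}{2N_k}\Big).\tag{1}
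$$
In particular, every $k$ satisfies $n_k\ge d-6\sqrt n-5K-4\log(1+5K\beta)$.

**Theorem 2 (Exact existence threshold).** Under Assumption 1 with $n=O(d)$, w.h.p. every local maximum of $J$ satisfies
$$
n_k\ge d+1\quad\text{and}\quad r_{ik}(1-r_{ik})=O(1/d)\qquad\text{for all }i,k.
$$
In particular $\mathcal L\subseteq\mathcal A$, and $J$ has no local maximum if $n<K(d+1)$.

**Theorem 3 (Sharp freezing threshold).** Under Assumption 1, fix $\varepsilon>0$ and put
$$
n^\star=\frac{Kd^2}{16\log d}.
$$
Let $\sigma$ be uniform on $\mathcal A$ and independent of the data.

(a) If $K(d+1)\le n\le(1-\varepsilon)n^\star$, then w.h.p. $\sigma\in\mathcal L$, and every generalized EM sequence started at $\hat\theta_\sigma$ has clustering $\sigma$ at every iteration.

(b) If $(1+\varepsilon)n^\star\le n=O(n^\star)$, then w.h.p. the first E-step from $\hat\theta_\sigma$ changes a label.

**Theorem 4 (Density of locally optimal clusterings).**

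(a) Under Assumption 1, let $n/d\to\infty$ and $n/d^2\to0$, and fix $\delta>0$. W.h.p., every labeling whose blocks all have size at least $\delta n$ differs from a member of $\mathcal L$ in $o(n)$ positions, uniformly over such labelings.

(b) For arbitrary data and $n\ge p_d:=\binom{d+2}2$, we have $|\mathcal L|\le(en/p_d)^{p_dK(K-1)/2}$.

**Corollary 5 (Phase diagram).** Under Assumption 1, the following hold w.h.p.

| Sample size | Clusterings of local maxima |
|---|---|
| $n<K(d+1)$ | none |
| $K(d+1)\le n\le(1-\varepsilon)n^\star$ | $\lvert\mathcal L\,\triangle\,\mathcal A\rvert=o(\lvert\mathcal A\rvert)$ |
| $K(d+1)\le n\ll d^2$ | $\lvert\mathcal L\rvert=K^{n-o(n)}$ |
| $n\gg d^2$ | $\lvert\mathcal L\rvert\le e^{o(n)}$ |

Thus one additional observation, the $K(d+1)$-th, raises the number of locally optimal clusterings from zero to $(1-o(1))\,n!/((d+1)!)^K$.

## 5 Specialization to the High-Dimensional Stress Test

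Fokoué (2026) reports a stress test with $d=200$ and $n=300$. The default schedule $\lambda_n=\sqrt{\log n/n}$ gives $\beta<42$ at this size. Theorem 1 is nonasymptotic and allows contamination, so it applies directly.

**Corollary 6.** Let $d=200$, $n=300$, $K\in\{2,3\}$, $\alpha\ge0$ and $0\le\beta\le42$. For every data set, $J$ has no local maximum.

*Proof.* The hypothesis of Theorem 1 holds because $6\sqrt{600}+44<191$. At a local maximum, choose $k$ with $n_k\le300/K$.

If $n_k\le100$, then $v\ge98$ and $L_k\le\log379<6$. So (1) gives $v\le\sqrt{8(102+v)}+6+2\sqrt{6v}$. At $v=98$ the right side is below $95$.

Otherwise $K=2$ and $100<n_k\le150$, so $v\ge49$, $N_k>50$ and $L_k<0.36$. Now (1) gives $v\le\sqrt{8(101+v)}+4+1.2\sqrt v$. At $v=49$ the right side is below $48$.

In both cases the right side divided by $v$ is decreasing, which gives a contradiction. ∎

At this size, the two barriers cannot explain an absence of collapse by convergence to a local maximum. Other ingredients, such as a covariance ridge, a scale penalty or a stopping rule, need separate analysis.

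## 6 Discussion

### 6.1 What We Have Learned

None of the thresholds depends on the barrier schedule. The barrier acts on components with appreciable affinity. However, in the range of Theorem 3, Gaussians fitted to the blocks of a random partition already have affinity at most $\exp\{-(1-o(1))Kd^2/(8n)\}$. The barrier regards them as well separated even when all observations come from one Gaussian.

### 6.2 Practical Recommendations

Responsibilities near zero or one are not evidence of cluster structure when $n\ll d^2$. Below $n^\star$, random partitions should not be used to initialize a full-covariance fit. Below $K(d+1)$, the covariances themselves need regularization.

### 6.3 Limitations

We do not treat the optional scale regularizer. The algorithmic part of Theorem 3(a) covers updates that increase the penalized EM surrogate. We do not claim that every implementation of TAMD does so.

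Theorem 3(b) shows that freezing ends at $n^\star$, but not that most labelings leave $\mathcal L$ there. We count clusterings, and several local maxima could share one. The exponential growth rate of $|\mathcal L|$ at $n\asymp d^2$ remains open.

## 7 Conclusion

In high dimension the Gaussian mixture likelihood passes directly from having no local maximum to having one for almost every admissible partition. The transition occurs at exactly $K(d+1)$ observations, and nearly arbitrary partitions stay locally optimal until $n$ is of order $d^2$. A vanishing transcendental barrier changes neither fact.

## Appendix A. Technical Proofs

Constants $c,C>0$ may depend on the fixed quantities in the statement being proved. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\phi$ for the density of $\mathcal N(0,I)$.

We use standard chi-square tail bounds and the following facts about a standard Wishart matrix $W\sim W_p(m)$ with $m\ge p$. The first two are in Muirhead (1982), and the third is in Davidson and Szarek (2001).

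- (Bartlett) $\det W=\prod_{j=1}^pX_j$ and $\operatorname{tr}W=\sum_jX_j+\chi^2_{p(p-1)/2}$, where $X_j\sim\chi^2_{m-j+1}$ and all the variables are independent.
- For a fixed unit vector $e$, we have $X=1/(e^\top W^{-1}e)\sim\chi^2_{m-p+1}$ and $e^\top We-X\sim\chi^2_{p-1}$.
- $\|W-mI\|\le C\sqrt{mp}$ with probability at least $1-2e^{-p}$.

### A.1 Preliminary Lemmas

An affine change of coordinates changes $J$ by a constant. Under Assumption 1 we may therefore take $\Sigma_0=I$, $\nu_i\in\mathbb R^s\times\{0\}$ and $|\nu_i|\le\Delta$. Put $y_i=(1,x_i)$. For $d\le n\le d^2$, w.h.p.
$$
\sum_iy_iy_i^\top\preceq CnI,\qquad\min_i|x_i|^2\ge d/2.\tag{2}
$$
Let $P_0$ be the law of the data when all $\nu_i=0$. Cauchy–Schwarz applied to the likelihood ratio gives
$$
P(E)\le e^{n\Delta^2/2}P_0(E)^{1/2}\quad\text{for every event }E.\tag{3}
$$

Fix a component $k$ and work in the coordinates $z=\Sigma_k^{-1/2}(x-\mu_k)$, so that $f_k=\phi$. Write $r_i=r_{ik}$ and $N=\sum_i r_i$. For $l\ne k$ define
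$$
B_l=-\log\mathsf A_{kl},\qquad q_l=\frac{\sqrt{\phi f_l}}{\mathsf A_{kl}}=\mathcal N(m_l,G_l),\qquad b_l=\frac{\beta}{2(e^{B_l}-1)},\qquad b=\sum_{l\ne k}b_l.
$$
If $\beta=0$, all terms containing $b_l$ are zero. For a polynomial $T$ of degree at most two with $\mathbb E_\phi T=0$, put
$$
D(T)=(N-b)\,\mathbb E_\phi T^2+\frac12\sum_lb_l\Big[\operatorname{Var}_{q_l}T+\frac{(\mathbb E_{q_l}T)^2}{1-\mathsf A_{kl}}\Big].
$$
We will use the inequality $1/(1-\mathsf A_{kl})\le1+1/B_l$.

**Lemma 7 (Optimality under Gaussian tilts).** We have
$$
0\prec G_l\prec2I,\qquad\|G_l-I\|_F^2+|m_l|^2\le4B_l.\tag{4}
$$
Along the curve $f_k^t\propto e^{tT}\phi$, the second derivative of $F(\cdot,r)$ at $t=0$ is $-D(T)$. If $\theta$ is a local maximum of $F(\cdot,r)$, then $D(T)\ge0$ and
$$
\sum_ir_iT(z_i)=\sum_lb_l\,\mathbb E_{q_l}T.\tag{5}
$$
If $\theta$ is a local maximum of $J$, these conclusions hold with $r=r(\theta)$, and moreover
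$$
\sum_ir_i(1-r_i)T(z_i)^2\le D(T).\tag{6}
$$

*Proof.* If $f_l=\mathcal N(\mu,\Sigma)$ in the $z$-coordinates, then $G_l=2\Sigma(I+\Sigma)^{-1}$ and $m_l=(I+\Sigma)^{-1}\mu$. The Gaussian affinity formula becomes
$$
4B_l=-\log\det\big(I-(G_l-I)^2\big)+\mu^\top(I+\Sigma)^{-1}\mu,
$$
which gives (4).

For small $t$, the density $f_k^t=e^{tT-\psi(t)}\phi$ is Gaussian, with $\psi'(0)=0$ and $\psi''(0)=\mathbb E_\phi T^2$. Also $\mathsf A_{kl}(t)=\mathsf A_{kl}\,\mathbb E_{q_l}e^{(tT-\psi(t))/2}$. At $t=0$ this yields
$$
\mathsf A_{kl}'/\mathsf A_{kl}=\tfrac12\mathbb E_{q_l}T,\qquad\mathsf A_{kl}''/\mathsf A_{kl}=\tfrac14\mathbb E_{q_l}T^2-\tfrac12\mathbb E_\phi T^2.
$$
Substituting, $F'$ is the difference of the two sides of (5), and $F''=-D(T)$.

A local maximum of $J$ is also one of $F(\cdot,r(\theta))$, because $F\le J$ with equality at $\theta$. The $i$-th log-likelihood term has second derivative $r_i(1-r_i)T(z_i)^2-r_i\mathbb E_\phi T^2$. Hence $J''\le0$ is (6). ∎

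**Lemma 8 (Large components).** Assume (2) and $\beta=o(n)$. Let $\theta$ be a local maximum of $F(\cdot,r)$ with $N\ge cn$. Put $w_i=(1,z_i)$ and $M=\sum_ir_iy_iy_i^\top$. For large $d$:

(a) $\frac N2I\preceq\sum_ir_iw_iw_i^\top\preceq2NI$;

(b) $|w_i|^2\ge\frac N2\,y_i^\top M^{-1}y_i\ge cd$ for all $i$;

(c) $0\le D\big((a^\top z)^2-1\big)\le Cn$ for every unit vector $a$.

*Proof.* The definition of $b_l$ gives $b_l(B_l+B_l^2)\le C\beta$. Hence $\sum_lb_l\sqrt{B_l}\le C\sqrt{b\beta}$. For a unit vector $a$ orthogonal to all $m_l$, (4) gives
$$
0\le D(a^\top z)=N-b+\tfrac12\sum_lb_l\,a^\top G_la\le N-\tfrac b2+C\sqrt{b\beta}.
$$
Therefore $b\le3N$. Applying (5) to the entries of $ww^\top-I$ and using (4),
$$
\Big\|\sum_ir_iw_iw_i^\top-NI\Big\|\le C\sum_lb_l(\sqrt{B_l}+B_l)=o(N).
$$
This proves (a).

The vectors $w_i$ and $y_i$ are related by one invertible linear map, so $y_i^\top M^{-1}y_i=w_i^\top(\sum_jr_jw_jw_j^\top)^{-1}w_i$. Now (a) and (2) give (b).

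For the polynomial in (c), (4) gives $\operatorname{Var}_{q_l}T\le C(1+B_l)$ and $(\mathbb E_{q_l}T)^2\le C(B_l+B_l^2)$. Thus $D(T)\le2N+C\sum_lb_l(1+B_l)^2\le Cn$. ∎

### A.2 Proof of Theorem 1 (Occupancy)

Suppose $v\ge1$. Choose a subspace $V$ of dimension $v$ that is orthogonal to all $m_l$ and to all $z_i$ with $r_i>1/2$. Let $u_i$ be the projection of $z_i$ on $V$, and let $G_l$ now denote its compression to $V$. Let $\rho\le1/2$ be an upper bound for the remaining $r_i$. By (5),
$$
\Xi:=\sum_ir_iu_iu_i^\top=(N-b)I+\sum_lb_lG_l.
$$

**Step 1: The barrier satisfies $b\le N$.** Apply (6) to $T=a^\top z$ with $a\in V$ a unit vector:
$$
\tfrac12a^\top\Xi a\le N-b+\tfrac12\sum_lb_l\,a^\top G_la=\tfrac12(N-b)+\tfrac12a^\top\Xi a.
$$
Hence $b\le N$, and so $\Xi\preceq2NI$.

**Step 2: An upper bound for $\operatorname{tr}\Xi$.** Consider the symmetric operators $H$ on $V$ with $\operatorname{tr}H=0$ and $\operatorname{tr}HG_l=0$ for all $l$. They form a subspace of codimension at most $K$. Let $\Pi$ be the orthogonal projection onto it, and let $(E_j)$ be an orthonormal basis of its complement.

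For such $H$, the polynomial $T=z^\top Hz$ has $\mathbb E_{q_l}T=0$, $\mathbb E_\phi T^2=2\|H\|_F^2$ and $\operatorname{Var}_{q_l}T\le8\|H\|_F^2$. So (6) gives
$$
(1-\rho)\sum_ir_i\langle H,u_iu_i^\top\rangle^2\le4N\|H\|_F^2.
$$
The quadratic form on the left has rank at most $n-n_k$. Taking its trace and then using Cauchy–Schwarz,
$$
\sum_ir_i\|\Pi(u_iu_i^\top)\|_F\le2N\sqrt{(n-n_k)/(1-\rho)}.
$$
For $u\ne0$, Pythagoras gives
$$
|u|^2=\frac{\|\Pi(uu^\top)\|_F^2+\sum_j(u^\top E_ju)^2}{|u|^2}\le\|\Pi(uu^\top)\|_F+\sum_j|E_ju|^2.
$$
Since $\sum_ir_i|E_ju_i|^2=\operatorname{tr}(E_j\Xi E_j)\le2N$, we obtain
$$
\operatorname{tr}\Xi/N\le2\sqrt{(n-n_k)/(1-\rho)}+2K.\tag{7}
$$

**Step 3: A lower bound.** Put $t_l=\operatorname{tr}(I-G_l)$ and $t=v-\operatorname{tr}\Xi/N=\sum_lb_lt_l/N$. By (4), $t_l^2\le\min(v^2,4vB_l)$.

The function $x\log(1+\beta/(2x))$ is increasing and concave, and it equals $b_lB_l$ at $x=b_l$. Hence $\sum_lb_lB_l\le NL_k$, and Cauchy–Schwarz gives $t\le2\sqrt{vL_k}$. Together with (7) for $\rho=1/2$, this proves (1).

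**Step 4: No nearly empty component.** Suppose $N\le1/9$. Then $n_k=0$, $v=d-K+1$, and we may take $\rho=1/9$. Let $T=|P_Vz|^2-v$, where $P_V$ is the projection on $V$. Then $\sum_ir_iT(z_i)=-Nt$, $\mathbb E_{q_l}T=-t_l$ and $t_l^2/(1-\mathsf A_{kl})\le v^2+4v$. Cauchy–Schwarz and (6) give
$$
\tfrac89Nt^2\le D(T)\le4Nv+\tfrac N2(v^2+4v).
$$
So $t\le\frac34(v+6)$. Now (7) yields $v\le6\sqrt{2n}+8K+18$, contrary to the hypothesis on $d$.

The last assertion of the theorem follows from (1), $N_k>1/9$ and $2\sqrt{vL_k}\le v/2+2L_k$. ∎

### A.3 Proof of Theorem 2 (Exact Existence Threshold)

By Theorem 1, any local maximum has $n_k\ge d-C\sqrt d$ for all $k$. We may therefore assume $d\le n\le Cd$. On the event (2), Lemma 8 then applies to every component.

**Step 1: Two uniform events.** W.h.p. the following hold.

(E1) Every set $S$ of $d+1$ indices satisfies $\det\sum_{i\in S}y_iy_i^\top\ge d^{-d}$.

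(E2) For every set $S$ of $d$ indices there is a subspace $V_S\subset\mathbb R^d$ on which $\sum_{j\in S}(a^\top x_j)^2\le C\sqrt d\,|a|^2$. Moreover, $|P_{V_S}x_i|^2\ge d^{3/4}/2$ for all but at most $\sqrt d$ indices $i\notin S$.

Under $P_0$ the determinant in (E1) is $(d+1)\prod_{j=1}^d\chi_j^2$, with independent factors. Its moment of order $-1/4$ is at most $C^d$. So a given $S$ fails with probability at most $C^dd^{-d/4}$.

For (E2) we use a theorem of Szarek (1991): for $m\le d/2$, the $m$-th smallest singular value of a $d\times d$ standard Gaussian matrix is at most $Cm/\sqrt d$ with probability at least $1-Ce^{-cm^2}$. Take $m=\lceil d^{3/4}\rceil$. Let $V_S$ be spanned by the $m$ lowest right singular vectors of the matrix with rows $x_j$, $j\in S$.

Given these rows, the variables $|P_{V_S}x_i|^2$ for $i\notin S$ are independent $\chi_m^2$. Each is below $m/2$ with probability at most $e^{-m/16}$. So a given $S$ fails with probability at most $Ce^{-cd^{3/2}}+2^ne^{-d^{5/4}/16}$. A union bound over at most $2^n$ sets, followed by (3), proves both claims.

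**Step 2: Responsibilities are nearly binary.** Apply (6) and Lemma 8(b,c) with $a=z_i/|z_i|$. This gives
$$
r_i(1-r_i)|w_i|^4\le Cd,\qquad r_i(1-r_i)\le C/d.\tag{8}
$$

**Step 3: A deficient component needs many outside points.** Suppose $n_k\le d$. Choose a set $S$ of size $d$ that contains all $i$ with $r_i>1/2$. Some unit vector of $\mathbb R^{d+1}$ is orthogonal to all $w_i$ with $i\in S$. Testing Lemma 8(a) on this vector and using (8),
$$
N/2\le\sum_{i\notin S}r_i|w_i|^2\le C\sum_{i\notin S}\sqrt{d\,r_i}.
$$
Each term on the right is bounded, and the terms with $r_i<d^{-2}$ total $O(\sqrt d)$. Hence
$$
\#\{i\notin S:r_i\ge d^{-2}\}\ge cd.\tag{9}
$$
Since $n_k\ge d-C\sqrt d$, at least $d+1$ indices have $r_i\ge d^{-2}$. So (E1) gives $\det M\ge e^{-Cd\log d}$. We also have
$$
\det M=\det\Sigma_k\cdot\det\sum_ir_iw_iw_i^\top,\tag{10}
$$
and Lemma 8(a) therefore gives $\det\Sigma_k\ge e^{-Cd\log d}$.

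**Step 4: Those points do not exist.** Let $i\notin S$ be nonexceptional in (E2), and put $a=P_{V_S}x_i$. By (E2), (8) and (2), $\sum_jr_j(a^\top x_j)^2\le C\sqrt d\,|a|^2$. Testing against the vector $(0,a)$,
$$
y_i^\top M^{-1}y_i\ge\frac{|a|^4}{C\sqrt d\,|a|^2}\ge cd^{1/4}.
$$
By Lemma 8(b), $|z_i|^2\ge cd^{5/4}$. Hence $f_k(x_i)\le\exp(Cd\log d-cd^{5/4})$ in the original coordinates.

Next choose $l$ with $r_{il}\ge1/K$. Lemma 8(a) for component $l$ bounds the squared Mahalanobis distance of $x_i$ from $f_l$ by $Cd$. Together with (10) and (2), it also gives $\det\Sigma_l\le C^d$. Stationarity in the weights gives $\pi_l=(N_l+\alpha)/(n+K\alpha)\ge c$. Thus $\pi_lf_l(x_i)\ge e^{-Cd}$.

It follows that $r_i<d^{-2}$ for all but at most $\sqrt d$ indices outside $S$. This contradicts (9). ∎

### A.4 Proof of Theorem 3 (Sharp Freezing Threshold)

Put $\bar N=n/K$ and $\tau=d^2/\bar N$. In both parts of the theorem, $c\log n\le\tau\le d$. The estimates below hold w.h.p., uniformly in $i,k,l$.

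Write $x_i=(u_i,g_i)\in\mathbb R^s\times\mathbb R^p$, where $p=d-s$ and the $g_i$ are standard Gaussian. Put $\tilde u_i=(1,u_i)$. Let $S_k$ be the blocks of $\sigma$, with sizes $N_k$.

**Step 1: Balance.** We have $|\tilde u_i|^2\le C\log n$, and $\Gamma=n^{-1}\sum_i\tilde u_i\tilde u_i^\top$ has eigenvalues in $[c,C]$.

A uniform labeling is admissible with probability at least $(n+1)^{-K}$, because its most likely size vector is admissible. Hoeffding's inequality gives
$$
\sum_{j\in S_k}\tilde u_j\tilde u_j^\top=\bar N\Gamma+O(\sqrt n\log^2n)
$$
with failure probability $Ce^{-c\log^2n}$, so the estimate survives conditioning on $\mathcal A$. In particular $N_k=\bar N+O(\sqrt n\log^2n)$. From now on we condition on $\sigma$ and the $u_i$.

**Step 2: Mahalanobis distances.** Let $Q_{il}$ be one plus the squared Mahalanobis distance of $x_i$ from $\hat f_l$. Equivalently, $Q_{il}=N_l\,y_i^\top(\sum_{j\in S_l}y_jy_j^\top)^{-1}y_i$.

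Regress $g_j$ on $\tilde u_j$ over $j\in S=S_l\setminus\{i\}$. Let $W\sim W_p(|S|-s-1)$ be the residual matrix and $\xi_{il}$ the prediction error at $i$. Put $h_{il}=\tilde u_i^\top(\sum_S\tilde u_j\tilde u_j^\top)^{-1}\tilde u_i$. Then $g_i$, $g_i-\xi_{il}\sim\mathcal N(0,h_{il}I)$ and $W$ are independent. Block inversion gives
$$
y_i^\top\Big(\sum_{j\in S}y_jy_j^\top\Big)^{-1}y_i=h_{il}+\xi_{il}^\top W^{-1}\xi_{il}=h_{il}+\frac{|\xi_{il}|^2}{X_{il}},\qquad X_{il}\sim\chi^2_{|S|-d}.
$$
For fixed $i$, the variables $X_{i1},\dots,X_{iK}$ are independent. Indeed, given $g_i$ they depend on disjoint blocks, and their conditional laws do not involve $g_i$.

Let $k=\sigma_i$ and $l\ne k$. The Sherman–Morrison formula and the subadditivity of $x/(1+x)$ give
$$
Q_{ik}\le N_kh_{ik}+\frac{N_k|\xi_{ik}|^2}{|\xi_{ik}|^2+X_{ik}},\qquad Q_{il}=N_lh_{il}+\frac{N_l|\xi_{il}|^2}{X_{il}}.
$$
If $N_k=d+1$, then $Q_{ik}=N_k$, and the first bound holds with $X_{ik}=0$.

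Put $Y_{il}=X_{il}-\mathbb EX_{il}$. For every $l$, including $l=k$, Step 1 and tail bounds give
$$
N_lh_{il}=\tilde u_i^\top\Gamma^{-1}\tilde u_i+o(1),\qquad Y_{il}=O(\sqrt{n\log n}),
$$
$$
|g_i|^2=d+O(\sqrt{d\log n}),\qquad|\xi_{il}|^2=|g_i|^2+O(\sqrt{d/n}\,\log n).
$$
The last error is $o(\tau)$, and $dY_{il}/\bar N=O(\sqrt{\tau\log n})=O(\tau)$.

The denominator in the bound for $Q_{ik}$ is $N_k+Y_{ik}+O(\sqrt{d\log n})$, and we expand it to first order. For $Q_{il}$ we use $N_l/X_{il}\ge2-X_{il}/N_l=1+(d-Y_{il})/N_l$. With $\kappa_i=|g_i|^2+\tilde u_i^\top\Gamma^{-1}\tilde u_i$, the result is
$$
Q_{ik}\le\kappa_i-\frac d{\bar N}Y_{ik}+o(\tau),\qquad Q_{il}\ge\kappa_i+\tau-\frac d{\bar N}Y_{il}+o(\tau).\tag{11}
$$
Both right sides are $O(d)$. When $n/d\to\infty$, the two inequalities we used lose only $O(d\log n/n+d^3/n^2)=o(\tau)$. In that case (11) holds with equality.

**Step 3: Determinants and affinities.** Put $\omega(m)=\sum_{j=1}^d\log(1-j/m)$. For $m\ge d+1$ we have $0\le\omega'(m)\le Cd^2\log d/m^2$. Hence $\omega(N_k)=\omega(\bar N)+o(\tau)$ and $\omega(N_k+N_l)=\omega(2\bar N)+o(\tau)$.

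The variable $\log\chi_a^2$ has mean $\log a+O(1/a)$ and variance $O(1/a)$. For $m=N_k$ or $N_k+N_l$, and any nonsingular $W\sim W_p(m-O(1))$, Bartlett's decomposition therefore gives
$$
\log\det(W/m)=\omega(m)+o_P(\tau).\tag{12}
$$
Indeed, the error is $O_P(1)$ if $m\ge2d$. Otherwise it is $O_P(\log d)$, and then $\tau\asymp d$. The $u$-block of $\hat\Sigma_k$ has determinant of order one, so $\log\det\hat\Sigma_k=\omega(\bar N)+o(\tau)$.

Let $\Sigma_k'$ be the $g$-block of $\hat\Sigma_k$, and put
$$
\Phi(w)=\log\det\big(w\Sigma_k'+(1-w)\Sigma_l'\big)-w\log\det\Sigma_k'-(1-w)\log\det\Sigma_l'.
$$
At $w=N_k/(N_k+N_l)=\frac12+o(1)$, all three matrices are rescaled Wishart matrices. So (12) gives
$$
\Phi(w)=\omega(2\bar N)-\omega(\bar N)+o(\tau)\ge\sum_{j\le d}\frac j{2\bar N}-o(\tau)\ge\frac\tau4-o(\tau).
$$
Since $\Phi$ is concave and vanishes at $0$ and $1$, the same lower bound holds for $\Phi(1/2)$. Marginalization can only increase affinity, so $-\log\mathsf A_{kl}\ge\Phi(1/2)/2$. Thus
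$$
\mathsf A_{kl}(\hat\theta_\sigma)\le e^{-\tau/8+o(\tau)}.\tag{13}
$$

**Step 4: A neighborhood with constant clustering.** Let $F^0$ and $J^0$ denote $F$ and $J$ without the separation barrier, and put $F^*=F^0(\hat\theta_\sigma,\sigma)$. Then
$$
F^*-F^0(\theta,\sigma)=\sum_kN_k\,\mathrm{KL}(\hat f_k\|f_k)+(n+K\alpha)\,\mathrm{KL}(\hat\pi\|\pi).
$$
Let $U$ be the compact set on which this quantity is at most $1$. On $U$ we have $\pi_l=1/K+o(1)$.

In coordinates that standardize $\hat f_l$, the mean $\mu$ and precision $\Omega$ of $f_l$ satisfy $|\mu|+\|\Omega-I\|_F\le C/\sqrt n$. Hence $|\log\det\Omega|\le C\sqrt{d/n}\le C$, and
$$
-2\log f_l(x_i)=d\log2\pi+\log\det\hat\Sigma_l+\big(1+O(n^{-1/2})\big)Q_{il}+O(1).
$$
Note that $d/\sqrt n=o(\tau)$. By (11) and Step 3, uniformly on $U$, for $k=\sigma_i$ and $l\ne k$,
$$
\log R_{il}:=\log\frac{\pi_lf_l(x_i)}{\pi_kf_k(x_i)}\le-\frac\tau2+\frac d{2\bar N}(Y_{il}-Y_{ik})+o(\tau).\tag{14}
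$$

Put $t=d/(4\bar N)<1/4$. We have $\log\mathbb Ee^{\pm t(\chi_a^2-a)}\le at^2/(1-2t)$, and here $a\le\bar N(1-4t+o(1))$. By independence, $\mathbb Ee^{t(Y_{il}-Y_{ik})}\le e^{\tau/8+o(\tau)}$. Markov's inequality now gives
$$
\sup_U\sum_i\sum_{l\ne\sigma_i}\sqrt{R_{il}}\le ne^{-\tau/8+o(\tau)}.
$$
In part (a), $\tau\ge8\log n/(1-\varepsilon)$, so this bound tends to zero. Hence every $\theta\in U$ has clustering $\sigma$, and $0\le J^0(\theta)-F^0(\theta,\sigma)\le o(1)$ on $U$.

**Step 5: Proof of (a).** By (13) and $\beta\le n$, we have $J(\hat\theta_\sigma)\ge F^*-o(1)$. On the boundary of $U$, we have $J\le J^0\le F^*-1+o(1)$. So $J$ has a local maximum in the interior of $U$, and $\sigma\in\mathcal L$.

Suppose a generalized EM sequence started at $\hat\theta_\sigma$ has $\theta^{(j)}\in U$, and put $r=r(\theta^{(j)})$. The function $F^0(\cdot,r)$ is at least $J(\theta^{(j)})\ge J(\hat\theta_\sigma)$ at both $\theta^{(j)}$ and $\theta^{(j+1)}$. It is concave in the coordinates $(\pi_k,\Sigma_k^{-1}\mu_k,\Sigma_k^{-1})$, so the same bound holds on the segment between them.

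Since $F^0(\cdot,r)\le J^0$, this segment cannot meet the boundary of $U$. Thus $\theta^{(j+1)}\in U$, and (a) follows by induction.

**Step 6: Proof of (b).** Now $n/d\to\infty$, so (14) is an equality at $\hat\theta_\sigma$. Fix $S_0\subset S_1$ of size $\lfloor n/\log n\rfloor$. For $i\in S_0$ and $l\in\{1,2\}$, use $S$ and $W$ from Step 2, and put $e=\xi_{il}/|\xi_{il}|$ and $e_i=g_i/|g_i|$.

Since $e^\top We-X_{il}\sim\chi^2_{p-1}$,
$$
Y_{il}=e^\top(W-|S|I)e+O(\sqrt{d\log n}).
$$
We have $\|W-|S|I\|=O(\sqrt{nd})$ and $|e-e_i|=O(\sqrt{\log n/n})$. So $e$ may be replaced by $e_i$ within the same error.

Next, $e_i^\top We_i$ differs from $\sum_{j\in S}(e_i^\top g_j)^2$ by a $\chi^2_{s+1}$ variable. Also $\sum_{j\in S_0\setminus\{i\}}[(e_i^\top g_j)^2-1]=O(\sqrt n)$. Consequently
$$
Y_{i2}-Y_{i1}=\frac{g_i^\top Zg_i}{|g_i|^2}+O(\sqrt n),\qquad Z=\sum_{j\in S_2}(g_jg_j^\top-I)-\sum_{j\in S_1\setminus S_0}(g_jg_j^\top-I).
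$$
The matrix $Z$ is independent of $(g_i)_{i\in S_0}$, and $\|Z\|+|\operatorname{tr}Z|=O_P(\sqrt{nd})$. Its off-diagonal entries have variance $(2+o(1))\bar N$, all entries have fourth moment $O(n^2)$, and entries with disjoint index pairs are independent. Chebyshev's inequality gives $\|Z\|_F^2=(2+o_P(1))\bar Nd^2$.

Given $Z$, the variables $\zeta_i=(g_i^\top Zg_i-\operatorname{tr}Z)/(\sqrt2\|Z\|_F)$, $i\in S_0$, are independent and identically distributed. Since $\|Z\|\sqrt{\log n}=o(\|Z\|_F)$, for each fixed real $a$ we have
$$
\log\mathbb Ee^{a\sqrt{\log n}\,\zeta_i}=(a^2/2+o(1))\log n.
$$
The Gärtner–Ellis theorem gives $P(\zeta_i>a\sqrt{\log n})=n^{-a^2/2+o(1)}$ for $a>0$. Hence $\max_{S_0}\zeta_i\ge(1-o(1))\sqrt{2\log n}$, and
$$
\max_{i\in S_0}\log R_{i2}\ge-\tau/2+\sqrt{2\tau\log n}-o(\tau).
$$
This is positive, because $\tau\le(8+o(1))\log n/(1+\varepsilon)$. ∎

### A.5 Proof of Theorem 4 (Density)

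We maximize the free energy minus a penalty for leaving $\sigma$, in the spirit of Ekeland (1974). We then show that the penalty is locally constant at the maximizer.

**Step 1: All large subsets fit equally well.** For $w\in[0,1]^n$, let $\Lambda(w)=\sup_f\sum_iw_i\log(f/\phi)(x_i)$, where $f$ ranges over Gaussian densities. Put $m_0=\lfloor\delta n/4\rfloor$. We claim that w.h.p.
$$
\Lambda(1_S)=d^2/4+o(d^2)\quad\text{uniformly over }|S|\ge m_0.\tag{15}
$$
Under $P_0$, with $m=|S|$, Bartlett's decomposition gives
$$
2\Lambda(1_S)=\chi^2_{d(d+1)/2}+\sum_{j=1}^d\zeta_j,\qquad\zeta_j=X_j-m-m\log(X_j/m)\ge0,
$$
with independent $X_j\sim\chi^2_{m-j}$. Since $j\le d=o(m)$, Stirling's formula gives
$$
\mathbb Ee^{\zeta_j/4}=\Big(\frac me\Big)^{m/4}\frac{\Gamma(m/4-j/2)\,4^{m/4-j/2}}{\Gamma(m/2-j/2)\,2^{m/2-j/2}}\le e^{C+Cj^2/m}.
$$
We have $d+d^3/m=o(d^2)$. So for each fixed $a>0$, a deviation of $ad^2$ in (15) has $P_0$-probability at most $e^{-c(a)d^2}$. Since $n=o(d^2)$, a union bound and (3) prove (15).

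The function $\Lambda$ is convex, and the polytope $\{w\in[0,1]^n:\sum_iw_i\ge m_0\}$ has $0/1$ vertices. Both barrier terms are nonpositive, and the entropy of $r$ is at most $n\log K$. Put $F_0=\sum_i\log\phi(x_i)+Kd^2/4$. It follows that
$$
F(\theta,r)\le F_0+o(d^2)\quad\text{whenever all column sums of }r\text{ are at least }m_0.\tag{16}
$$

Conversely, let $\sigma$ have all blocks of size at least $\delta n$. Take equal weights and the block fits $\hat f_k$. Multiply the variance of the first marginal of each $\hat f_k$ by a factor in $\{1,2,4,\dots,2^{K-1}\}$, keeping the conditional law of the other coordinates.

The factors can be chosen successively so that any two marginal variances differ by a ratio of at least $\sqrt2$. Then all $\mathsf A_{kl}\le1-c$, at a cost of $O(n)$ in log-likelihood. Hence
$$
\sup_\theta F(\theta,\sigma)\ge F_0-o(d^2).\tag{17}
$$

**Step 2: The auxiliary problem.** Fix a smooth $\eta:[0,1]\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,1]$. Put $\mathcal H(r)=\sum_i\eta(r_{i\sigma_i})$. For a small constant $\gamma>0$, maximize
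$$
F(\theta,r)-\gamma\,\frac{d^2}n\,\mathcal H(r)\qquad\text{subject to }\mathcal H(r)\le\delta n/2.
$$
For feasible $r$, each component has at least $\delta n/2>d$ points with $r_{ik}>1/2$. The data are almost surely in general position. So the weighted covariances are uniformly positive definite on this compact set of $r$. Therefore $F\to-\infty$ uniformly as $\theta$ leaves compact sets, and a maximizer $(\theta,r)$ exists.

By (16) and (17), $\mathcal H(r)=o(n)$, so the constraint is inactive. All $r_{ik}$ are positive, because entropy has infinite slope at zero. Moreover $\theta$ maximizes $F(\cdot,r)$. So Lemma 8 applies to every component, with constants that do not depend on $\gamma$ or $\sigma$.

**Step 3: The penalty is locally constant.** Fix $i$, choose $k$ with $r_{ik}\ge1/K$, and let $l\ne k$. Vary two parameters: tilt $f_k$ by $T=(a^\top z)^2-1$ with $a=z_i/|z_i|$, and move mass from $r_{il}$ to $r_{ik}$.

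The mixed second derivative is $T(z_i)$, and the $2\times2$ Hessian is negative semidefinite. Lemma 8(b,c) therefore gives
$$
cd^2\le T(z_i)^2\le Cn\Big(K+\frac1{r_{il}}+\gamma\|\eta''\|_\infty\frac{d^2}n\Big).
$$
For small enough $\gamma$, this forces $r_{il}\le Cn/d^2=o(1)$.

Thus every $r_{i\sigma_i}$ is near $0$ or $1$, and $\mathcal H$ is constant in a neighborhood of $r$. So $(\theta,r)$ is a local maximum of $F$, and $\theta$ is a local maximum of $J$. Its clustering differs from $\sigma$ in $\mathcal H(r)=o(n)$ positions. This proves (a).

**Step 4: Proof of (b).** A clustering is determined by the $\binom K2$ sets $\{i:\pi_kf_k(x_i)\ge\pi_lf_l(x_i)\}$ with $k<l$. Each is the nonnegativity set of a polynomial of degree at most two. These polynomials form a vector space of dimension $p_d$, so the sets form a class of VC dimension at most $p_d$. By Sauer's lemma there are at most $(en/p_d)^{p_d}$ of them. ∎

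### A.6 Proof of Corollary 5 (Phase Diagram)

The first row is Theorem 2, and the last row follows from Theorem 4(b).

For the second row, Theorem 3(a) and Markov's inequality give $|\mathcal A\setminus\mathcal L|=o(|\mathcal A|)$ w.h.p. If $n\le2Kd$, Theorem 2 gives $\mathcal L\subseteq\mathcal A$. If $n>2Kd$, then $|\mathcal A|=(1-o(1))K^n$, so $|\mathcal L\setminus\mathcal A|=o(|\mathcal A|)$.

For $n\le n^\star/2$, the third row follows from the second, since $|\mathcal A|\ge K^n/(n+1)^K$. For larger $n$, apply Theorem 4(a) with $\delta=1/(2K)$. Almost all labelings are then covered by Hamming balls of radius $o(n)$ centered in $\mathcal L$, and each such ball has $e^{o(n)}$ elements. ∎
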